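\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}[example]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\TV}{{\sf TV}}
\newcommand{\Var}{{\sf Var}}
\newcommand{\op}{{\rm op}}

\title{On how tiny a target sample can be\\ when the odds have no model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many target observations are needed when they are augmented by a massive auxiliary sample whose bias follows no model. The target is a weakly dependent Markov random field of fixed order $k\ge2$ on $d$ binary variables, with no sparsity assumption. The auxiliary distribution is arbitrary, apart from Weibull-type bounds on the two tails of the log odds. For every pair of tail exponents, we find necessary and sufficient sample sizes for uniformly consistent estimation in total variation as $d\to\infty$. The total sample must grow faster than $d^k$. The target sample must grow faster than one of exactly four orders: $d^k$, $d^{k-1}$, $d^{\lfloor k/2\rfloor}$ or $\log d$. Positivity alone gives $d^{\lfloor k/2\rfloor}$, while log-normal tails on both sides give no reduction. The constants are not explicit, and we make no claim of computational efficiency.
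\end{abstract}

\section{Introduction}

A researcher often has $n_0$ observations from a target distribution $P_0$ and a much larger number $n_1$ from an auxiliary distribution $P_1$. Chen \cite{chen} showed that the large sample can do most of the work. Suppose that the target is an exponential family and that the odds between the populations follow a correct logistic model in some of its sufficient statistics. Then the parameters untouched by the odds are estimated at the rate of the total size $n=n_0+n_1$. This \emph{full efficiency gain} is lost for each statistic added to the odds model \cite[Remark 5]{chen}, and a tiny sample is poorly placed to check that model. We therefore ask:
\begin{quote}
\emph{How many target observations are needed if we have no model for the odds?}
\end{quote}

Even without a model, the design of a study may bound the odds.
\begin{itemize}
\item \textbf{Positivity.} The target is a subpopulation making up at least a fraction $1/M$ of the auxiliary population. Then $p_0\le Mp_1$.
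\item \textbf{Selection.} The auxiliary population is selected from the target by an unknown rule that retains at least a fraction $1/M$. Then $p_1\le Mp_0$.
\end{itemize}
Neither bound identifies the target from $P_1$. We show that each still lowers the order of the required target sample size for weakly dependent Markov random fields.

\subsection{Motivating example: Ising model}\label{sec:ex}

An Ising model on $\{-1,1\}^d$ has about $d^2/2$ parameters, and learning it from target data alone takes order $d^2$ observations \cite{dmr}. A main-effect logistic odds model hands the interactions to the auxiliary sample and leaves $d$ parameters to the target sample \cite[Example 2]{chen}.

Now drop the odds model, and suppose that $P_1$ turns out to be uniform. Which targets $p_0\propto e^{g}$ remain plausible? If $g$ is a typical dense quadratic form of constant variance, it is nearly Gaussian and violates positivity. If $g=-\ell^2$ for a normalized linear form $\ell$, positivity holds, and there are $e^{cd}$ separated choices. If the odds are bounded on both sides, the dense squares are excluded too, but choices such as $g=x_ix_j$ survive.

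These counts suggest target sample sizes $d$ under positivity and $\log d$ under two-sided bounds. We prove that these are the correct worst-case orders over all $P_1$, and that order $d^2$ auxiliary observations suffice to attain them at any fixed accuracy.

\subsection{Related work and main contributions}

\emph{Related work.} Efficiency with very unequal samples is studied under parametric odds in \cite{chen,zc}. Bounded odds combined with a restriction on the target give partial identification of a mean \cite{mwz}, and bounded odds are known to be restrictive in high dimensions \cite{damour}.

Under positivity, our problem is a form of semi-verified learning \cite{csv}. The closest result is due to Chen, Compton, Kane and Li \cite{cckl}. For the model $N(\mu,I)$, they show that a list of dimension-free size covers all plausible means to any fixed accuracy. A dimension-free number of trusted observations then selects from it. We borrow their plan of bounding a list and then selecting, as well as a localization step from \cite{cckl,dks}. Their log likelihood ratios are linear in Gaussian variables. Ours are polynomials in dependent variables, and the answer depends on the degree and on each tail of the odds.

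Our proof decomposes polynomials into regular factors, an idea developed for independent inputs in \cite{kane,ds,hmp}. The degree $\lfloor k/2\rfloor$ already appears in the normality criterion of Herry, Malicet and Poly \cite{hmp}. Under the uniform law, bounded polynomials are close to functions of few variables \cite{dfko} and have entropy of order $\log d$ \cite{eis}. We prove the versions that we need for dependent variables directly.

\emph{Main contributions.} Our positive results concern fields of fixed order satisfying the weak dependence conditions (A1--3) below.
\begin{itemize}
\item We bound the entropy of the set of targets that an arbitrary auxiliary distribution leaves plausible (Theorem \ref{thm:entropy}).
\item We determine the sample sizes needed for consistency, for every pair of tail exponents of the log odds (Theorem \ref{thm:main}).
\item We deduce recovery of an Ising network in Frobenius norm (Example \ref{ex:ising}) and extend the positivity result to mixtures (Corollary \ref{cor:mix}).
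\item We show that the gain disappears if the dependence is unrestricted (Proposition \ref{prop:fail}).
\end{itemize}

\section{Background and problem setup}

We observe two independent IID samples on $\{-1,1\}^d$, of sizes $n_0$ and $n_1$, from mass functions $p_0$ and $p_1$. The odds of belonging to the auxiliary sample are proportional to $p_1/p_0$. Functions on the cube are identified with multilinear polynomials. Thus $\partial_if$ is half the difference between the values of $f$ at $x_i=1$ and at $x_i=-1$.

\subsection{The target model}

Fix $k\ge2$, $b>0$ and $\kappa>1$, and let $d\ge k$. The model $\cP$ consists of all laws $P$ with $p\propto e^{H}$ and $\deg H\le k$ that satisfy the following.

\medskip\noindent{\bf Assumptions.}
\begin{itemize}
\item[\bf (A1)] $\|\nabla^2H(x)\|_\op\le b$ for every $x$.
\item[\bf (A2)] $\E_P|\partial_iH|\le b$ for every $i$.
\item[\bf (A3)] $\Var_P(f)\le\kappa\,\E_P|\nabla f|^2$ for every function $f$.
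\end{itemize}
Assumption (A1) limits the strength of the interactions but allows a complete graph. Assumption (A2) keeps individual variables from being frozen. Assumption (A3) is a Poincar\'e inequality. It follows from (A1) when the Hessian is small \cite{ajkpv}; Lemma \ref{lem:ibp} gives a short proof. For example, every zero-field Ising model with $\|J\|_\op\le0.4$ belongs to $\cP$ when $b=1$ and $\kappa=5$.

\subsection{Tails of the odds}

Let $\zeta_s(t)=e^{-t^s}$ for $0<s<\infty$, and put $\zeta_0\equiv1$ and $\zeta_\infty\equiv0$. Fix $M>2$ and $s_0,s_1\in[0,\infty]$. Our only assumption on $P_1$ is
\begin{itemize}
\item[\bf (O)] $P_a(p_a>Me^t\,p_{1-a})\le\zeta_{s_a}(t)$ for all $t>0$ and $a=0,1$.
\end{itemize}
An exponent $0$ imposes nothing on its side. Positivity is $(s_0,s_1)=(\infty,0)$, selection is $(0,\infty)$, and two-sided bounds are $(\infty,\infty)$. The law $P_1$ need not be a Markov random field. We study the minimax risk
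\[
\mathfrak R(n_0,n_1,d)=\inf_{\hat P}\ \sup\ \E\,\TV(\hat P,P_0),
\]
where the supremum is over $P_0\in\cP$ and all $P_1$ satisfying (O). Constants may depend on $k,b,\kappa,M,s_0,s_1$, but never on $d$.

\section{The screening approach}\label{sec:screen}

Let $\mathcal C_L$ be the class of Boolean combinations of at most $L$ sets $\{g>0\}$ with $\deg g\le k$. For a probability measure $Q$, let $\mathcal K(Q,L)$ be the set of $P\in\cP$ such that, for all $B\in\mathcal C_L$ and $t>0$,
\begin{equation}\label{eq:screen}
\begin{aligned}
P(B)&\le Me^t\{Q(B)+1/L\}+\zeta_{s_0}(t),\\
Q(B)&\le Me^t\{P(B)+1/L\}+\zeta_{s_1}(t).
\end{aligned}
\end{equation}
Write $\hat P_0,\hat P_1$ for the empirical measures. Given an accuracy $\epsilon$, the estimator has two steps.
\begin{enumerate}
\item \textbf{Screen with the auxiliary sample.} Take a maximal subset of $\mathcal K(\hat P_1,L)$ that is $\epsilon$-separated in total variation. If it is empty, use one arbitrary element of $\cP$.
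\item \textbf{Select with the target sample.} Return the minimum distance estimate over this list.
\end{enumerate}
The minimum distance estimate over a class $\mathcal L$ minimizes $\sup_B|P(B)-\hat P_0(B)|$ up to $1/n_0$, where $B$ ranges over the sets $\{p>p'\}$ with $P,P'\in\mathcal L$. We use two standard facts \cite{dl}. Over a class of VC dimension $v$, the expected uniform error of an empirical measure based on $m$ observations is at most $C\sqrt{v/m}$. If the sets $\{p>p'\}$ have VC dimension at most $v$, where $v\ge1$, then
\begin{equation}\label{eq:md}
\E\,\TV(\hat P,P_0)\le3\inf_{P\in\mathcal L}\TV(P,P_0)+C\sqrt{v/n_0}.
\end{equation}

\section{The geometry of efficiency gain without an odds model}

The set $\mathcal K(Q,L)$ plays the role of the unidentifiable subspace in \cite{chen}. Its size depends on which of four regimes contains $(s_0,s_1)$. Define $D=D(d)$ by the following table.

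\begin{center}
\begin{tabular}{cllc}
\toprule
Regime & Tail exponents & Example & $D$\\
\midrule
I & $\max(s_0,s_1)\le2$ & log-normal odds & $d^k$\\
II & $\max(s_0,s_1)>2$, $s_0=0$ & selection & $d^{k-1}$\\
III & $\max(s_0,s_1)>2$, $s_0>0$, $\min(s_0,s_1)\le1$ & positivity & $d^{\lfloor k/2\rfloor}$\\
IV & $\max(s_0,s_1)>2$, $\min(s_0,s_1)>1$ & two-sided bounds & $\log d$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{The size of the unidentifiable set}

\begin{theorem}\label{thm:entropy}
Let $\cP$ be defined by (A1--3), and consider regime II, III or IV. For every $\epsilon>0$ there are constants $L$ and $C$ with the following property. For every $d\ge k$ and every probability measure $Q$ on $\{-1,1\}^d$, each subset of $\mathcal K(Q,L)$ that is $\epsilon$-separated in total variation has at most $e^{CD}$ elements.
\end{theorem}

Here is the idea. In high dimensions, a log likelihood ratio is approximately a polynomial in single coordinates and in \emph{regular} polynomials. We show that both tails of a regular polynomial are essentially at least as heavy as Gaussian tails. A given $Q$ can be adapted to only a few regular polynomials. Any other regular polynomial $z$ must enter the log ratio in a way that respects (O).

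A term linear in $z$ produces two Gaussian tails, which only regime I allows. A term of higher degree produces a tail at least as heavy as an exponential one, which regime IV forbids. In regime III the square $z^2$ is allowed, but it fits into the model only if $\deg z\le k/2$. In regime II, a term such as $(1+x_1)z$ can hide in a region that the auxiliary population never visits.

\subsection{The required sample sizes}

\begin{theorem}\label{thm:main}
Fix $k\ge2$, $b>0$, $\kappa>1$, $M>2$ and $s_0,s_1\in[0,\infty]$. Assume (A1--3) and (O).
\begin{itemize}
\item[(a)] For every $\epsilon>0$ there is a $C$ such that $\mathfrak R(n_0,n_1,d)\le\epsilon$ whenever $n_0\ge CD$ and $n\ge Cd^k$.
\item[(b)] For every $C$ there is a $c>0$ such that, for all large $d$, $\mathfrak R(n_0,n_1,d)\ge c$ whenever $n_0\le CD$ or $n\le Cd^k$.
\end{itemize}
Consequently, as $d\to\infty$,
\[
\mathfrak R(n_0,n_1,d)\to0\quad\Longleftrightarrow\quad n_0/D\to\infty\ \text{ and }\ n/d^k\to\infty .
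\]
\end{theorem}

The condition on $n$ would be needed even if both samples came from the target. Thus, in regimes II--IV, all but a vanishing fraction of an unbiased sample can be replaced by biased data without changing the consistency threshold. This uses the fact that $L$ in Theorem \ref{thm:entropy} does not grow with $d$.

\begin{example}[Network recovery in Ising models]\label{ex:ising}
For $k=2$, the four orders are $d^2$, $d$, $d$ and $\log d$. Our estimator lies in $\cP$, so it has an interaction matrix $\hat J$. Within $\cP$, convergence in total variation implies convergence of the interactions in Frobenius norm (Appendix \ref{app:rest}). Under positivity or selection, we therefore obtain
\[
\sum_{i<j}(\hat J_{ij}-J_{ij})^2\to0\quad\text{in probability}
\]
as soon as $n_0\gg d$ and $n_1\gg d^2$. Here $d$ is also the number of parameters that a correct main-effect odds model leaves to the target sample.
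\end{example}

\begin{remark}[Divergence bounds do not help]
In the family used for the lower bound in regime I, the R\'enyi divergences of any fixed finite order can be made arbitrarily small in both directions. A fixed positive bound on the Kullback--Leibler divergence, or on the variance of the inverse probability weights, therefore leaves the threshold at $n_0\gg d^k$.
\end{remark}

\subsection{Mixture models}

Positivity passes from a mixture to its components. This covers some strongly dependent targets.

\begin{corollary}\label{cor:mix}
Fix $K$. Suppose that $P_0$ is a mixture of at most $K$ members of $\cP$, that $p_0\le Mp_1$, and that $n_1/d^k\to\infty$ as $d\to\infty$. Then uniformly consistent estimation in total variation is possible if and only if $n_0/d^{\lfloor k/2\rfloor}\to\infty$.
\end{corollary}

\subsection{Failure under unrestricted dependence}

Some restriction on the dependence is necessary.

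\begin{proposition}\label{prop:fail}
If (A1--3) are removed from the definition of $\cP$, then uniform consistency requires $n_0/d^k\to\infty$. This holds even when $s_0=s_1=\infty$, and for any $n_1$.
\end{proposition}

\section{Discussion}

The gain in \cite{chen} comes from knowing which statistics the odds depend on. The gain here comes from knowing that one tail of the log odds is lighter than Gaussian. The conclusions also differ. An odds model gives a root-$n$ rate for some parameters, whereas a tail bound lowers the dimension that the target sample must resolve.

Our results give the exact dependence on $d$, but they do not give rates in $\epsilon$ or $M$. The proof of Theorem \ref{thm:entropy} uses compactness, and its constants may be very large. The screening step is an exhaustive search. We do not know whether the same thresholds can be reached in polynomial time.

\appendix
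\section{Proofs}

\subsection{Calculus on the cube}

We write $|\cdot|$ for the Euclidean norm of an array, $|\cdot|_\infty$ for its largest absolute entry, and $\|G\|_q=(\E_P|G|^q)^{1/q}$. For an array-valued $G$, we view $\nabla G$ as the matrix with rows $\partial_iG$. This defines $\|\nabla^lg\|_\op$. Assumption (A3) extends to arrays by summation. We use three elementary facts:
\begin{gather}
\partial_i(FG)=F\,\partial_iG+(\partial_iF)\,G-2x_i\,\partial_iF\,\partial_iG,\label{eq:prod}\\
\partial_i\phi(G)=\phi'(G)\cdot\partial_iG+O(|\partial_iG|^2)\quad\text{if $\phi''$ is bounded},\label{eq:chain}\\
|N_{ij}|\le|X_{ij}Y_{ij}|\ \text{ for all }i,j\quad\Longrightarrow\quad\|N\|_\op\le\|X\|_\op\|Y\|_\op.\label{eq:schur}
\end{gather}
The last follows by bounding the absolute row and column sums with the Cauchy--Schwarz inequality. Put
\[
h_i=\partial_iH,\quad J=\nabla^2H,\quad w_i=\frac1{\cosh h_i},\quad\eta_i=x_ie^{-x_ih_i},\quad\Gamma(f,g)=\sum_iw_i\,\partial_if\,\partial_ig.
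\]
For a vector field $v$ with $\partial_iv_i=0$ for all $i$, let $\delta v=\sum_i\eta_iv_i$. The next lemma is a discrete Bochner formula in the spirit of \cite{bcdp}.

\begin{lemma}\label{lem:ibp}
Assume (A1), and let $\gamma=b+b^2e^{2b}$. There are positive functions $\omega_{ij}=\omega_{ji}$ with $|\omega_{ij}-w_iw_j|\le C|J_{ij}|$ such that
\begin{gather}
\E[f\,\delta v]=\E\sum_iw_iv_i\,\partial_if,\label{eq:ibp}\\
\Big|\E(\delta v)^2-\E|v|^2-\E\sum_{i,j}\omega_{ij}\,\partial_jv_i\,\partial_iv_j\Big|\le\gamma\,\E|v|^2.\label{eq:bochner}
\end{gather}
If $\gamma<1$, then (A3) holds with $\kappa=1/(1-\gamma)$.
\end{lemma}

\begin{proof}
Given all variables except $x_i$, the mean of $\eta_if$ is $w_i\partial_if$ and the mean of $\eta_i^2$ is $1$. This gives \eqref{eq:ibp} and $\E\sum_i\eta_i^2v_i^2=\E|v|^2$.

Now take $i\ne j$ and condition on the other variables. The conditional mass function has the form $Z^{-1}\exp(\alpha x_i+\alpha'x_j+J_{ij}x_ix_j)$. Its product with $\pi=|\eta_i\eta_j|e^{J_{ij}x_ix_j}$ equals $1/Z$. Also $\eta_i\eta_j=\pi(x_ix_j\cosh J_{ij}-\sinh J_{ij})$. Hence
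\[
\E[\eta_iv_i\eta_jv_j]=\E[\omega_{ij}\,\partial_jv_i\,\partial_iv_j]-\E\big[B_{ij}\,|\eta_i|v_i\,|\eta_j|v_j\big],
\]
where $\omega_{ij}=4\cosh(J_{ij})/Z$ and $B_{ij}=e^{J_{ij}x_ix_j}\sinh J_{ij}$. Set $\omega_{ii}=w_i^2$ and $B_{ii}=0$.

Up to factors $e^{O(|J_{ij}|)}$, we have $Z=4\cosh\alpha\cosh\alpha'$, $\cosh h_i=\cosh\alpha$ and $\cosh h_j=\cosh\alpha'$. This proves the bound on $\omega_{ij}$. Since $|B_{ij}-J_{ij}|\le e^{2b}J_{ij}^2$, \eqref{eq:schur} gives $\|B\|_\op\le\gamma$ pointwise. Summing over $i,j$ proves \eqref{eq:bochner}.

By \eqref{eq:ibp}, $\delta\nabla$ is self-adjoint and nonnegative, and its kernel is the constants. By \eqref{eq:bochner},
\[
\E(\delta\nabla f)^2\ge(1-\gamma)\E|\nabla f|^2\ge(1-\gamma)\E[f\,\delta\nabla f].
\]
So its nonzero eigenvalues are at least $1-\gamma$. This gives (A3), because $w_i\le1$.
\end{proof}

The \emph{overlap} of two laws is $\sum_x\min\{p(x),p'(x)\}$.

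\begin{lemma}\label{lem:poly}
Let $P\in\cP$, and let $G$ be an array-valued polynomial of degree at most $m$. With constants depending on $m$ and $q$,
\[
\text{(a) }\|G\|_q\le C\|G\|_2,\qquad\text{(b) }\E[w_i|G|^2]\ge c\|G\|_2^2,\qquad\text{(c) }\|\nabla G\|_2\le C\|G\|_2 .
\]
(d) If $P'\in\cP$ has overlap at least $\rho>0$ with $P$, then $\|G\|_{L_2(P')}\le C_\rho\|G\|_2$.
\end{lemma}

\begin{proof}
In each degree, (a) implies (b). Indeed, (A2) and Cauchy--Schwarz give $\E[1\{|h_i|>t\}|G|^2]\le C\sqrt{b/t}\,\|G\|_2^2$, and we take $t$ large.

We induct on $m$; the case $m=0$ is clear. For a scalar $g$ of degree $m$, Lemma \ref{lem:ibp} and the induction hypothesis give
\[
c\|\nabla g\|_2^2\le\E[g\,\delta\nabla g]\le C\|g\|_2(\|\nabla g\|_2+\|\nabla^2g\|_2)\le C\|g\|_2\|\nabla g\|_2 .
\]
Summing over entries proves (c). Applying (A3) to $|G|^q$ gives
\[
\|G\|_{2q}^{2q}\le\|G\|_q^{2q}+C\,\E\big[(|G|+|\nabla G|)^{2q-2}|\nabla G|^2\big].
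\]
By Young's inequality, $\|G\|_{2q}\le C(\|G\|_q+\|\nabla G\|_{2q})$. Taking $q=2,4,8,\dots$ proves (a).

For (d), the induction hypothesis, (A3) and (c) give $\Var_{P'}(G)\le C_\rho\|G\|_2^2$. The event $|G|\le\sqrt{2/\rho}\,\|G\|_2$ has $P'$-probability at least $\rho/2$. Together these bound $|\E_{P'}G|$ by $C_\rho\|G\|_2$.
\end{proof}

For a scalar polynomial $g$, parts (a) and (c) imply
\begin{equation}\label{eq:infl}
\E|\nabla g|_\infty^4\le C\sum_i\|\partial_ig\|_2^4\le C\|g\|_2^2\max_i\|\partial_ig\|_2^2 .
\end{equation}

\subsection{Limits of polynomials}

Fix a sequence of laws $P_\nu\in\cP$ in dimensions $d_\nu$. Limits in $\nu$ are taken along a fixed free ultrafilter, and we usually omit the index. A sequence $G=(G_\nu)$ of array-valued functions is \emph{bounded} if $\lim\|G\|_q<\infty$ for every finite $q$. It is \emph{null} if all these limits are zero. A bounded sequence is null as soon as $\|G\|:=\lim\|G\|_2=0$. We write $G\approx G'$ if $G-G'$ is null.

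Let $V_m$ be the space of bounded sequences of polynomials of degree at most $m$, modulo null sequences. By Lemma \ref{lem:poly}(a), it is an ultraproduct of Hilbert spaces, and hence a Hilbert space \cite{heinrich}. Multiplication $V_m\times V_{m'}\to V_{m+m'}$ is continuous. Put $V=\bigcup_mV_m$, and $V_m=\{0\}$ for $m<0$.

Finitely many elements of $V$ have a limiting joint law. By Kolmogorov's extension theorem, we may regard all elements of $V$ as random variables on one \emph{limit space}. Moments and polynomial identities are preserved there.

A \emph{coordinate} is a sequence $x_{i(\nu)}$. We call $z\in V$ \emph{regular} if $|\nabla z|_\infty$ and all $\|\nabla^lz\|_\op$ with $l\ge2$ are null. The centered regular elements of $V_m$ form a closed subspace $R_m$.

\begin{lemma}\label{lem:const}
If $z\in V$ and both $|\nabla z|_\infty$ and $\|\nabla^2z\|_\op$ are null, then $\Gamma(z,z)$ is constant up to a null term. If $z$ is regular, the same holds for $|\nabla z|^2$ and $|\nabla^2z|^2$.
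\end{lemma}

\begin{proof}
By \eqref{eq:prod}, $\big|\nabla|G|^2\big|\le2\|\nabla G\|_\op(|G|+|\nabla G|)$. So (A3) makes $|G|^2$ constant up to a null term whenever $G$ and $\nabla G$ are bounded and $\|\nabla G\|_\op$ is null. This covers $G=\nabla z$ and $G=\nabla^2z$.

For $\Gamma(z,z)$, take $G_i=\sqrt{w_i}\,\partial_iz$. By \eqref{eq:chain} and \eqref{eq:schur}, the matrix $N_{li}=\partial_l\sqrt{w_i}$ satisfies $|N_{li}|\le C|J_{li}|$ and $\|N\|_\op\le C$. Moreover,
\[
\partial_lG_i=\sqrt{w_i}\,\partial_{li}z+N_{li}\,\partial_iz-2x_lN_{li}\,\partial_{li}z .
\]
Thus $\|\nabla G\|_\op\le C(\|\nabla^2z\|_\op+|\nabla z|_\infty)$ and $|\nabla G|\le C(|\nabla^2z|+|\nabla z|)$.
\end{proof}

\begin{lemma}\label{lem:ratio}
If $P,P'\in\cP$ have overlap at least $\rho>0$, then $\|\log(p'/p)\|_{L_2(P)}\le C_\rho$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of such pairs for which $f=\log(p'/p)$ has $\|f\|_2\to\infty$. Put $z=f/\|f\|_2$. Assumptions (A1--3) bound each $h_i$ in $L_2$ under its own law, so Lemma \ref{lem:poly}(d) gives $\max_i\|\partial_if\|_2\le C_\rho$. Hence $|\nabla z|_\infty$ is null by \eqref{eq:infl}, and $\|\nabla^2z\|_\op$ is null by (A1). By Lemma \ref{lem:const}, $\Gamma(z,z)\approx\sigma^2$ for a constant $\sigma$.

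The set $\{|f|>t\}$ contributes at most $2e^{-t}$ to the overlap. So $z=0$ with probability at least $\rho$ on the limit space. Let $\psi(t)=\epsilon\arctan(t/\epsilon)$. By \eqref{eq:chain} and Lemma \ref{lem:ibp},
\[
\rho\sigma^2\le\lim\E[\psi'(z)\Gamma(z,z)]=\lim\E[\psi(z)\,\delta\nabla z]\le C\epsilon .
\]
Thus $\sigma=0$. By Lemma \ref{lem:poly}(b) and (A3), $z$ is constant in the limit. It must then be $0$, contradicting $\|z\|=1$.
\end{proof}

A \emph{monomial of weight at most $m$} is a product of $j$ distinct coordinates and elements of $R_{m_1},\dots,R_{m_l}$, where $j+m_1+\dots+m_l\le m$.

\begin{lemma}\label{lem:gen}
The monomials of weight at most $m$ span a dense subspace of $V_m$.
\end{lemma}

\begin{proof}
We induct on $m$. Let $T$ be a symmetric array of order $m$ that vanishes whenever two indices agree. Choosing coefficients from the top degree down gives a unique polynomial $[T]$ of degree at most $m$ with
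\[
\nabla^m[T]=T,\qquad\E\nabla^j[T]=0\quad(0\le j<m).
\]
Repeated use of (A3) gives $\|[T]\|_2\le C|T|$. Also $f-[\nabla^mf]\in V_{m-1}$ for $f\in V_m$.

Work in the Hilbert space of bounded sequences of such arrays, modulo null sequences. If $m=1$, let $\mathcal T$ be the closed span of the gradients of coordinates. If $m\ge2$, let it be the closed span of the arrays $\nabla^m(gg')$ with $g\in V_j$, $g'\in V_{m-j}$ and $0<j<m$. By induction, $[T]$ lies in the required closed span for $T\in\mathcal T$. It remains to show that $z=[T]$ is regular when $T\perp\mathcal T$. For $m=1$ this holds because $|T|_\infty\to0$.

Let $m\ge2$. For symmetric off-diagonal arrays $y,y'$ of orders $j$ and $m-j$,
\[
\langle T,\nabla^m([y][y'])\rangle=\tbinom mj\langle T,y\otimes y'\rangle .
\]
For general arrays $y,y'$, the right side depends only on their symmetric off-diagonal parts. Therefore
\begin{equation}\label{eq:contract}
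\sup_{|y|=1}|T\cdot y|\to0\qquad\text{for contractions over $j$ indices, }0<j<m.
\end{equation}
By (A3), $\|\partial_iz\|_2\le C|T\cdot e_i|$. So $|\nabla z|_\infty$ is null by \eqref{eq:infl}.

Now let $Y=\nabla^lz$ with $2\le l\le m$. Again by (A3), $\E|Yy|^2\le C|T\cdot y|^2$ for arrays $y$ of order $l-1$. By \eqref{eq:contract}, the nonnegative matrix $\E Y^\top Y$ has vanishing operator norm. Its trace is bounded, so $|\E Y^\top Y|\to0$. By \eqref{eq:prod} and the symmetry of $\nabla^{l+1}z$,
\[
|\nabla(Y^\top Y)|\le2\|\nabla^{l+1}z\|_\op\big(|Y|+|\nabla^{l+1}z|\big).
\]
Start from $\nabla^{m+1}z=0$ and move down in $l$. At each step, (A3) shows that $Y^\top Y$ is null, and so is $\|Y\|_\op^2\le|Y^\top Y|$.
\end{proof}

\noindent{\bf Derivatives along regular polynomials.}
Give $R=R_k$ the inner product $\langle z,z'\rangle=\lim\E\,\Gamma(z,z')$. Its norm is equivalent to $\|\cdot\|$, by (A3) and Lemma \ref{lem:poly}. For $z\in R$, define
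\[
\partial_zg=\Gamma(z,g).
\]
Since $|\nabla z|_\infty$ is null, \eqref{eq:prod} and \eqref{eq:chain} show that $\partial_z$ obeys the ordinary product and chain rules up to null terms. It annihilates coordinates. By Lemma \ref{lem:const} and polarization, $\partial_zz'\approx\langle z,z'\rangle$. On a monomial, therefore, $\partial_z$ differentiates only the regular factors. The operator $\partial_i$ attached to a coordinate differentiates only the coordinate factors.

These operators are continuous on $V_k$. By Lemma \ref{lem:gen}, they commute there and map $V_m$ into $V_{m-1}$ for $m\le k$. If $z\perp R_r$, then $\partial_z$ can remove only factors of weight greater than $r$. Hence
\begin{equation}\label{eq:drop}
z\perp R_r\quad\Longrightarrow\quad\partial_zV_m\subset V_{m-r-1}\qquad(m\le k).
\end{equation}
If $\langle z,z\rangle=1$ and $f\in V_k$, the binomial theorem and the product rule give
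\begin{equation}\label{eq:taylor}
f=\sum_{j=0}^kc_jz^j,\qquad c_j=\sum_{l\ge0}\frac{(-z)^l\,\partial_z^{j+l}f}{j!\,l!}\in V,\qquad\partial_zc_j=0 .
\end{equation}

\begin{lemma}\label{lem:tail}
Let $z\in R$ with $\langle z,z\rangle=1$. Let $W$ be a countable family in $V$ annihilated by $\partial_z$. On the limit space, almost surely and for every $s>2$,
\[
\E[\exp(z_+^s)\mid W]=\E[\exp(z_-^s)\mid W]=\infty .
\]
\end{lemma}

\begin{proof}
Let $\chi,\psi$ be smooth compactly supported functions of a vector $G$, consisting of $z$ and finitely many members of $W$. Then $\nabla\chi$ is bounded. So is $\nabla^2\chi$, because $|\partial_{ij}\chi|\le C(|\partial_{ij}G|+|\partial_iG||\partial_jG|)$.

Put $v_i=(\chi-x_i\partial_i\chi)\,\partial_iz$, which does not depend on $x_i$. By \eqref{eq:prod},
\[
v\approx\chi\nabla z,\qquad(\partial_jv_i)_{i,j}\approx(\chi\,\partial_{ij}z+\partial_j\chi\,\partial_iz)_{i,j}.
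\]
Indeed, both errors have norm at most $C(|\nabla\chi|+|\nabla^2\chi|)(|\nabla z|_\infty+\|\nabla^2z\|_\op)$. With $y_i=\partial_i\chi\,\partial_iz$, the double sum in \eqref{eq:bochner} therefore equals, up to a null term,
\[
\chi^2\sum_{i,j}\omega_{ij}(\partial_{ij}z)^2+2\chi\sum_{i,j}\omega_{ij}\,\partial_{ij}z\,\partial_j\chi\,\partial_iz+\sum_{i,j}\omega_{ij}y_iy_j .
\]
The first term is at most $C\chi^2|\nabla^2z|^2$. The second is null, since \eqref{eq:schur} gives $\|(\omega_{ij}\partial_{ij}z)\|_\op\le C\|\nabla^2z\|_\op$. The third differs from $(\partial_z\chi)^2$ by at most $C|y|\sum_i|y_i|$. This is null, since $|y|\le|\nabla z|_\infty|\nabla\chi|$.

Lemma \ref{lem:const} and \eqref{eq:bochner} now give $\lim\E(\delta v)^2\le C_0\E\chi^2+\E(\partial_z\chi)^2$, with $C_0>0$ independent of $\chi$. By \eqref{eq:ibp}, $\lim\E[\psi\,\delta v]=\E[\chi\,\partial_z\psi]$. So, on the limit space,
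\[
2\E[\chi\,\partial_z\psi]\le\E\psi^2+C_0\E\chi^2+\E(\partial_z\chi)^2 .
\]

Take $\chi=\theta(W)\chi_0(z)$ and $\psi=\theta(W)\psi_0(z)$. The admissible $\theta$ are dense in $L_2$ of the law of $W$. Let $(\chi_0,\psi_0)$ run through a countable set that is $C^1$-dense among pairs in $C_c^\infty(\mathbb R)$. We find that almost every conditional law $\mu$ of $z$ satisfies
\begin{equation}\label{eq:cond}
2\int\chi_0\psi_0'\,d\mu\le\int\big(\psi_0^2+C_0\chi_0^2+(\chi_0')^2\big)\,d\mu\qquad\text{for all }\chi_0,\psi_0\in C_c^\infty(\mathbb R).
\end{equation}

Suppose that such a $\mu$ has $\int\exp(t_+^s)\,d\mu<\infty$ for some $s>2$. Then $\Lambda(\lambda)=\log\int e^{\lambda t}d\mu$ is finite for $\lambda>0$ and is at most $O(\lambda^{s/(s-1)})$ as $\lambda\to\infty$. By cutting off and using dominated convergence, \eqref{eq:cond} applies to
\[
\chi_0(t)=e^{(\lambda t-\Lambda(\lambda))/2},\qquad\psi_0(t)=\chi_0(t)\{\lambda/2+C_0(t-\Lambda'(\lambda))\}.
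\]
It reads $\lambda^2/2+2C_0\le\lambda^2/2+C_0^2\Lambda''(\lambda)+C_0$. Thus $\Lambda''\ge1/C_0$ on $(0,\infty)$, which contradicts the growth bound. The negative tail follows by replacing $z$ with $-z$.
\end{proof}

\noindent{\bf Small sets.}
Write $D_\nu=D(d_\nu)$. A \emph{list} in $V_k$ is the set of all sequences with $g_\nu\in\mathcal N_\nu$, where $\mathcal N_\nu$ consists of at most $e^{CD_\nu}$ polynomials of degree at most $k$ and norm at most $C$. The constant $C$ may depend on the list. A set is \emph{small} if it lies in the closure of a countable union of lists. We use the same words for vector fields of degree at most $2k$.

Smallness is preserved by countable unions, sums and closed linear spans. It is also preserved by linear or bilinear maps that act separately for each $\nu$ with uniformly bounded norms. Separable sets are small. The coordinates form a list, since $D\ge\log d$. By the volume bound on covering numbers, $V_r$ is small if $D\ge d^r$.

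\begin{lemma}\label{lem:small}
If a closed subspace $\mathcal Y\subset R$ is small, then so is
\[
N=\{f\in V_k:\ \partial_zf=0\text{ for all }z\in R\text{ with }z\perp\mathcal Y\}.
\]
\end{lemma}

\begin{proof}
We show by induction that $N_m=N\cap V_m$ is small. The set $N_0$ consists of constants. Let $f\in N_m$. Because the derivatives commute, all $\partial_yf$ and $\partial_if$ lie in $N_{m-1}$.

Choose a linear combination $g$ of monomials of weight at most $m$ with $\|f-g\|\le\epsilon$. Let $I$ be the finite set of its coordinate factors. Choose orthonormal $y_1,\dots,y_l$, each in $\mathcal Y$ or in $\mathcal Y^\perp$, whose span contains its regular factors. For $u\in V_k$, put
\[
\Pi u=\sum_{i\in I}(\partial_iu)\,e_i+\sum_{j\le l}(\partial_{y_j}u)\,\nabla y_j .
\]
The product rule gives $\Pi g\approx\nabla g$. In the pointwise inner product with weights $w_i$, the vectors $e_i$ and $\nabla y_j$ are mutually orthogonal and each $\nabla y_j$ has length one, up to null terms. Expanding the square gives
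\[
\lim\E\sum_iw_i(\nabla u-\Pi u)_i^2=\lim\E\Big[\Gamma(u,u)-\sum_{i\in I}w_i(\partial_iu)^2-\sum_j(\partial_{y_j}u)^2\Big]\le\|\nabla u\|^2 .
\]
Take $u=f-g$. Lemma \ref{lem:poly}(b,c) gives $\|\nabla f-\Pi f\|\le C\epsilon$, with $C$ independent of $I$ and $l$.

In $\Pi f$, the terms with $y_j\perp\mathcal Y$ vanish. Hence $\nabla f$ lies in the closed span of the fields $ue_i$ and $u\nabla y$, where $u\in N_{m-1}$, $i$ is a coordinate and $y\in\mathcal Y$. That span is small.

Finally, map a vector field $v$ to the centered polynomial $u$ of degree at most $k$ that minimizes $\|\nabla u-v\|_2$. This map is linear, has norm at most $\sqrt\kappa$ by (A3), and sends $\nabla f$ to $f-\E f$. So $N_m$ is small.
\end{proof}

\subsection{Proof of Theorem \ref{thm:entropy}}

\begin{proof}
Suppose that the theorem fails for some $\epsilon$. Then for each $\nu$ there are $d_\nu$, $Q_\nu$ and an $\epsilon$-separated set $\mathcal K_\nu\subset\mathcal K(Q_\nu,\nu)$ with more than $e^{\nu D_\nu}$ elements.

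\medskip\noindent{\bf Part 1: a reference law.}
Put $m=\lceil20M\rceil$ and $\rho=1/(4m)$, and let $\nu$ be large. First let $s_0>0$, and suppose that $m$ members have pairwise overlaps below $\rho$. Partition the cube according to which mass function is largest, breaking ties by index. Each law gives its own cell probability at least $3/4$, and some cell has $Q_\nu$-probability at most $1/m$. With $t=1$, \eqref{eq:screen} gives $3/4\le2eM/m+1/e$, which is false.

If $s_0=0$, then $s_1>2$. For two members, apply the second line of \eqref{eq:screen} with $t=1$ to $P$ on $\{p\le p'\}$ and to $P'$ on its complement. Their overlap is at least $(1-2/e)/(eM)-2/\nu\ge\rho$.

In both cases, some $P_\nu\in\mathcal K_\nu$ has overlap at least $\rho$ with at least a fraction $1/m$ of the members. Let $F_\nu$ be the set of their log ratios $\log(p'/p_\nu)$. It contains $0$, and it is uniformly bounded in $L_2(P_\nu)$ by Lemma \ref{lem:ratio}. For two of these members, Lemma \ref{lem:poly}(d) gives
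\[
\TV(P',P'')=\E_{P'}(1-e^{f''-f'})_+\le\E_{P'}|f''-f'|\le C\|f''-f'\|_2 .
\]
So $F_\nu$ is $\epsilon'$-separated in $L_2(P_\nu)$ for a fixed $\epsilon'>0$.

Use the laws $P_\nu$ to form $V_k$, and let $F\subset V_k$ consist of all sequences with $f_\nu\in F_\nu$. Then $F$ is not small. To see this, take any countable family of lists. Choose $l_\nu\to\infty$ so slowly that the first $l_\nu$ lists have fewer than $|F_\nu|$ elements in total at stage $\nu$. Some $f_\nu\in F_\nu$ is at distance at least $\epsilon'/2$ from all of them. The resulting $f\in F$ is at that distance from every list.

We now show that $F$ is small, which is a contradiction.

\medskip\noindent{\bf Part 2: a limiting auxiliary density.}
We claim that the limit space carries a $\sigma(F)$-measurable variable $\xi\ge0$ with $\E\xi^2\le1$ such that, for all $f\in F$ and $t>0$, with $\lambda=Me^t$,
\begin{equation}\label{eq:xi}
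\E\big(e^f-\sqrt\lambda\,e^{f/2}\xi\big)_+\le\zeta_{s_0}(t),\qquad\E\big(\xi^2-\lambda e^f\big)_+\le\zeta_{s_1}(t).
\end{equation}
If $s_1>0$, we also require $\E\xi\ge(1-1/e)/\sqrt{eM}$.

Each condition defines a convex subset of $L_2$ that is closed by Fatou's lemma. By weak compactness of the unit ball, it suffices to treat a finite set $\Phi\subset F$ containing $0$.

Consider the laws of the vector $(f_\nu)_{f\in\Phi}$ under $P_\nu$, under $e^{f_\nu}P_\nu$, and under $Q_\nu$. They converge vaguely on $\mathbb R^\Phi$ to a probability $\mu$, to $e^{y_f}\mu(dy)$, and to a subprobability $\bar\mu$. The preimage of a finite union of boxes belongs to $\mathcal C_\nu$ for large $\nu$. So \eqref{eq:screen} gives
\[
\int_Be^{y_f}d\mu\le\lambda\bar\mu(B)+\zeta_{s_0}(t),\qquad\bar\mu(B)\le\lambda\int_Be^{y_f}d\mu+\zeta_{s_1}(t).
\]
This holds first for finite unions of bounded boxes with $(\mu+\bar\mu)$-null boundaries, and then for all Borel sets by approximation.

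Let $q$ be the density of the absolutely continuous part of $\bar\mu$ with respect to $\mu$. Restrict $B$ to the complement of a $\mu$-null set carrying the singular part. We obtain $\E(e^f-\lambda q)_+\le\zeta_{s_0}(t)$ and $\E(q-\lambda e^f)_+\le\zeta_{s_1}(t)$. These imply \eqref{eq:xi} for $\xi=\sqrt q$.

If $s_1>0$, then $\zeta_{s_1}(t)\to0$. The second line of \eqref{eq:screen} for $P_\nu$, applied to complements of large boxes, shows that $\bar\mu$ has mass one. The second inequality above, with $f=0$, shows that $\bar\mu\ll\mu$. Thus $\E q=1$ and $\sqrt{eM}\,\E\xi\ge\E\min(q,eM)\ge1-1/e$. This proves the claim.

In regime II, $\xi>0$ with positive probability. In regimes III and IV, take $f=0$ and $t\to\infty$ in \eqref{eq:xi} to see that $\xi>0$ almost surely. Also, with $t'=t+\log M+2$, \eqref{eq:xi} gives
\begin{equation}\label{eq:tails}
\E[\xi^21\{f-2\log\xi>t'\}]\le2\zeta_{s_0}(t),\qquad\E[\xi^21\{2\log\xi-f>t'\}]\le2\zeta_{s_1}(t).
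\end{equation}

\medskip\noindent{\bf Part 3: the allowed directions.}
The variable $\xi$ is measurable with respect to a countable set $W_0\subset F$. Approximate each member of $W_0$ by a sequence of linear combinations of monomials, using Lemma \ref{lem:gen}. Only countably many regular factors occur.

Set $r=k-1$, $\lfloor k/2\rfloor$ or $0$ in regime II, III or IV, respectively. Let $\mathcal Y$ be the closed span of these factors and $R_r$. It is small. By Lemma \ref{lem:small}, it remains to prove that $\partial_zf=0$ for every $f\in F$ and every unit vector $z\in R$ orthogonal to $\mathcal Y$.

Such a $\partial_z$ annihilates $W_0$. Write $f=\phi(z)=\sum_jc_jz^j$ as in \eqref{eq:taylor}, and let $W$ consist of $W_0$ and the $c_j$. Given $W$, both $\xi$ and the polynomial $\phi$ are fixed. Integrating the tail bounds \eqref{eq:tails} and conditioning shows that, almost surely on $\{\xi>0\}$,
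\[
\E[\exp(\phi(z)_+^s)\mid W]<\infty\quad(0<s<s_0),\qquad\E[\exp(\phi(z)_-^s)\mid W]<\infty\quad(0<s<s_1).
\]
Compare this with Lemma \ref{lem:tail}, and suppose that $\phi$ has degree $j\ge1$. If $\phi$ is unbounded above, then $js_0\le2$. If it is unbounded below, then $js_1\le2$. So, almost surely on $\{\xi>0\}$, degree $1$ is impossible, and a degree above $1$ requires $\min(s_0,s_1)\le1$.
\begin{itemize}
\item In regime II, \eqref{eq:drop} shows that $\partial_zf=c_1$ is a constant and $\deg\phi\le1$. This constant vanishes on an event of positive probability, so it is zero.
\item In regime III, $k\le2r+1$, so \eqref{eq:drop} gives $\partial_z^2f=0$. Again $\deg\phi\le1$. Since $\xi>0$ almost surely, $\partial_zf=c_1=0$.
\item In regime IV, $\xi>0$ almost surely and every positive degree is excluded. Hence $\partial_zf=0$.
\end{itemize}
Thus $F$ is small, contradicting Part 1.
\end{proof}

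\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
\noindent{\bf Part 1: the upper bound.}
The sets $\{g>0\}$ with $\deg g\le k$ have VC dimension $O(d^k)$. By Sauer's lemma, $\mathcal C_L$ has VC dimension at most $C_Ld^k$. In regime I, or when $n_0\ge n/2$, apply \eqref{eq:md} with $\mathcal L=\cP$.

Otherwise $n_1\ge n/2$, and we use the estimator of Section \ref{sec:screen} with $L$ from Theorem \ref{thm:entropy}. Condition (O) gives $P_a(B)\le Me^tP_{1-a}(B)+\zeta_{s_a}(t)$ for every $B$. Hence $P_0\in\mathcal K(\hat P_1,L)$ unless $\sup_{\mathcal C_L}|\hat P_1-P_1|>1/L$. By Markov's inequality, that event has probability at most $C_\epsilon\sqrt{d^k/n_1}$.

The list always has at most $e^{C_\epsilon D}$ members, so its sets $\{p>p'\}$ have VC dimension $O(C_\epsilon D)$. Conditioning on the auxiliary sample and using \eqref{eq:md} gives
\[
\E\,\TV(\hat P,P_0)\le3\epsilon+C_\epsilon\sqrt{D/n_0}+C_\epsilon\sqrt{d^k/n_1}.
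\]
This proves (a).

\medskip\noindent{\bf Part 2: a supply of polynomials.}
Let $U$ be the uniform law. For fixed $m\ge1$ and large $d$, there is a set $\mathcal U_m$ of at least $e^{cd^m}$ homogeneous polynomials of degree $m$ with the following properties. Each has $\E_Uu^2=1$, distinct members have $\E_U(u-u')^2\ge1$, and
\begin{equation}\label{eq:good}
|u|\le C\sqrt d,\quad|\nabla u|\le C,\quad\|\nabla^2u\|_\op\le C/\sqrt d\quad\text{pointwise},\qquad\E_Ue^{u^2/4}\le6 .
\end{equation}

To construct it, take $u=N^{-1/2}\sum_{|S|=m}\sigma_S\prod_{i\in S}x_i$, with $N=\binom dm$ and independent random signs. For fixed $x$ and a unit vector $y$, the quantities $u$, $y^\top\nabla u$ and $y^\top\nabla^2u\,y$ are Rademacher sums. Their variances are $1$, $O(1/d)$ and $O(1/d^2)$. Apply Hoeffding's inequality and a union bound over $x$ and a $1/4$-net of the sphere. The pointwise bounds then hold with probability at least $3/4$.

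Since $\E_\sigma e^{u(x)^2/4}\le\sqrt2$, the last bound also holds with probability at least $3/4$. So at least half of the sign vectors satisfy \eqref{eq:good}. Each $u$ is within distance $1$ of at most a fraction $e^{-N/8}$ of all choices. Greedy selection gives $\mathcal U_m$.

\medskip\noindent{\bf Part 3: four families.}
For a small fixed $\tau>0$, let $p_g\propto e^{\tau g}$, with $g$ ranging over one of the following families.
\begin{itemize}
\item[I.] $g=u\in\mathcal U_k$, and $P_1=U$.
\item[II.] $g=(1+x_d)u$, with $u\in\mathcal U_{k-1}$ in the first $d-1$ variables. Here $P_1$ is uniform on $\{x_d=-1\}$.
\item[III.] $g=\pm(u+u_0)^2$, and $P_1=U$. Here $u\in\mathcal U_{\lfloor k/2\rfloor}$ uses half of the variables, and $u_0$ is one fixed such polynomial in the other half. The sign is negative if $s_1\le1$ and positive otherwise.
\item[IV.] $g=x_i$ for $i\le d$, and $P_1=U$.
\end{itemize}
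Each family has at least $e^{cD}$ members and satisfies $\E_Ue^{|g|/8}\le C$. Distinct members have $\Var_U(g-g')\ge1$. In family III this holds because $u^2-u'^2$ and $2u_0(u-u')$ are uncorrelated.

Each family also satisfies $\|\nabla^2g\|_\op\le C$. For family III, put $v=u+u_0$. For $i\ne j$,
\[
\tfrac12\partial_{ij}(v^2)=v\,\partial_{ij}v+\partial_iv\,\partial_jv-2(x_i\partial_iv+x_j\partial_jv)\,\partial_{ij}v+2x_ix_j(\partial_{ij}v)^2,
\]
so the bound follows from \eqref{eq:good} and \eqref{eq:schur}. For the other families it is immediate from \eqref{eq:good}.

Uniformly over each family,
\[
dP_g/dU=1+\tau(g-\E_Ug)+O(\tau^2)\quad\text{in }L_2(U).
\]
Hence ${\sf KL}(P_g\|U)\le C\tau^2$. Since the fourth moments of $g$ are bounded, the variance separation gives $\TV(P_g,P_{g'})\ge c\tau$ for small $\tau$. Also $\E_{P_g}|\partial_ig|\le2\|g\|_{L_2(U)}\le C$. Thus (A1) and (A2) hold for small $\tau$. So does (A3), by Lemma \ref{lem:ibp} and $\kappa>1$.

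It remains to check (O). In family II, $p_1/p_g\le2\E_Ue^{\tau g}\le M$ for small $\tau$, and $s_0=0$ imposes nothing. In the other families, both events in (O) lie in $\{\tau|g|>t+1/2\}$. Under either law, the probability of this set is at most twice the square root of its $U$-probability. For small $\tau$ we get the following.
\begin{itemize}
\item In family I, the probability is at most $e^{-(2t+1)^2}$, which is at most $\zeta_s(t)$ for $s\le2$.
\item In family III, it is at most $e^{-(2t+1)}$, which is at most $\zeta_s(t)$ for $s\le1$. Our choice of sign makes the event with exponent above $2$ empty.
\item In family IV, both events are empty.
\end{itemize}

\medskip\noindent{\bf Part 4: the lower bound.}
Within each family, the auxiliary sample has the same law. By Fano's inequality, any rule for identifying $g$ has average error probability at least
\[
1-\frac{C'n_0\tau^2+\log2}{cD}.
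\]
If $n_0\le CD$, this exceeds $1/2$ for a small fixed $\tau$ and large $d$. The risk is then at least a constant multiple of $\tau$. If $n\le Cd^k$, use family I with $P_1=P_0$, which satisfies (O) in every regime, and apply Fano's inequality to all $n$ observations. This proves (b).
\end{proof}

\subsection{Proofs of the remaining statements}\label{app:rest}

\begin{proof}[Proof for Example \ref{ex:ising}]
Take sequences $P,P'\in\cP$ with $k=2$ and $\TV(P,P')\to0$, and let $f=\log(p'/p)$. Since $\E_P|e^f-1|\to0$, we have $f\to0$ in probability. Lemmas \ref{lem:ratio} and \ref{lem:poly}(a) bound $\|f\|_4$, so $\|f\|_2\to0$. Lemma \ref{lem:poly}(c) gives $|J'-J|=\|\nabla^2f\|_2\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mix}]
Necessity follows from Theorem \ref{thm:main}. For sufficiency, each component with weight at least $\epsilon/K$ has mass function at most $(KM/\epsilon)p_1$. Screen with $(s_0,s_1)=(\infty,0)$ and with $KM/\epsilon$ in place of $M$. With probability tending to one, all these components are within $\epsilon$ of the resulting list.

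Form all mixtures of at most $K$ list members, with weights in a fixed $\epsilon$-net of the simplex. There are at most $\exp(C_{\epsilon,K}d^{\lfloor k/2\rfloor})$ of them, and one is within $3\epsilon$ of $P_0$. Now apply \eqref{eq:md}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
Put $y_i=(1+x_i)/2$ and $\mathcal S=\{\sum_iy_i=k\}$. For signs $(\sigma_S)$, let $P_0$ correspond to
\[
H=-\lambda\Big(\sum_iy_i-k\Big)^2+\tau\sum_{|S|=k}\sigma_S\prod_{i\in S}y_i .
\]
Let $p_1$ equal $p_0$ outside $\mathcal S$ and be constant on $\mathcal S$. Then $e^{-2\tau}\le p_1/p_0\le e^{2\tau}$, so (O) holds for small $\tau$.

Let $\lambda\to\infty$ with $d$ and $n$ fixed. Then $P_1$ tends to the uniform law on $\mathcal S$ for every $\sigma$, and $P_0$ tends to its tilt by $e^{\tau\sigma}$. Greedy selection and the pigeonhole principle give $e^{cd^k}$ sign vectors with the same sum that pairwise differ in at least a quarter of their entries. Their limiting targets are $c\tau$-separated and have Kullback--Leibler divergence $O(\tau^2)$ from the uniform law on $\mathcal S$. Fano's inequality completes the proof as in Part 4 above.
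\end{proof}

\end{document}
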